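\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*),font=\normalfont,topsep=1ex,parsep=0ex}
\numberwithin{equation}{section}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\tto{\rightrightarrows}
\newcommand\e{\mathtt{e}}
\newcommand\PP{\textup{P}}
\newcommand\NP{\textup{NP}}
\newcommand\coNP{\textup{coNP}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
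\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The price of closedness in multiobjective bilevel optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The efficiency mapping of a parametric multiobjective problem may have a non-closed graph, and a bilevel problem built on it may then have no solution. Hoff and Mehlitz showed that the graph is closed for fully linear data, and proposed to close the graph of the frontier mapping otherwise. We determine how far their closedness result extends and what their remedy costs.
First, we prove a dichotomy for lower-level problems built from linear data and copies of an arbitrary closed set. Either this set has a simple geometric property and the graph is always closed, or recognizing closedness and solvability is \coNP-hard. Among closed convex cones, only the polyhedral ones belong to the first case.
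Second, we study linear lower-level problems over a parameter-independent polytope whose $q$ cost vectors depend affinely on $n$ upper-level variables. Here, efficiency can be tested by linear programming. Nevertheless, if $n$ and $q$ are part of the input, every closed enlargement of the efficiency mapping which leaves closed graphs unchanged has an $\exists\R$-hard feasibility problem. For fixed $n\geq1$ and $q\geq2$, feasibility for the model of Hoff and Mehlitz is decidable in polynomial time if $(n,q)=(1,2)$ and \NP-complete otherwise, closedness is \coNP-complete, and solvability for linear upper-level data is $\Delta_2^p$-complete.
\end{abstract}

\noindent\textbf{MSC:} 90C29, 90C31, 90C60, 49J53

\section{Introduction}\label{sec:intro}

We consider bilevel optimization problems of the form
\begin{equation}\label{eq:BPP}\tag{BPP}
	\min\limits_{x,y}\{F(x,y)\,|\,x\in X,\,y\in\widehat\Psi(x)\},
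\end{equation}
where $F\colon\R^n\times\R^m\to\R$ is continuous, $X\subset\R^n$ is nonempty and closed, and $\widehat\Psi(x)$ collects the solutions, in a sense to be specified, of the lower-level problem
\begin{equation}\label{eq:P}\tag{P$(x)$}
	\min\limits_y{}_{\mathcal C}\{f(x,y)\,|\,y\in\Gamma(x)\}.
\end{equation}
Here, $f\colon\R^n\times\R^m\to\R^q$ is continuous, $\Gamma\colon\R^n\tto\R^m$ has a closed graph, and $\mathcal C\subset\R^q$ is a closed, convex, pointed ordering cone. A scalar upper-level objective is enough for all of our lower bounds.

The natural choice for $\widehat\Psi$ is the efficiency mapping $\Psi$. Lafhim and Zemkoho \cite{LZ} treat the resulting problem with the aid of the frontier mapping $\Phi(x):=f(x,\Psi(x))$, which replaces the optimal value function of scalar bilevel optimization. Hoff and Mehlitz \cite{HM} pointed out a basic obstacle: the graphs of $\Psi$ and $\Phi$ need not be closed. For $f(x,y):=(xy,y)$, $\Gamma(x):=[0,1]$, and $\mathcal C:=\R^2_+$, we have $\Psi(x)=[0,1]$ if $x<0$ and $\Psi(x)=\{0\}$ otherwise. Without closedness, solutions may fail to exist, and the usual tools of generalized differentiation do not apply.

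Three ways around this obstacle are discussed in \cite{HM}. One can restrict attention to problems where $\gph\Psi$ is closed, such as fully linear ones. One can pass to the weak efficiency mapping $\Psi_\textup{w}$, which admits dominated points even when $\gph\Psi$ was closed from the start. Finally, one can use the intermediate mapping $\overline\Psi$, which is obtained by closing $\gph\Phi$. Whether this last approach is suitable for optimality conditions, and whether value function reformulations can be exploited algorithmically, is left open in \cite[Section~5]{HM}.

Two questions underlie this discussion. Which types of constraints guarantee closedness? Where closedness is not guaranteed, is there a closed model which stays faithful to efficiency and whose feasible points can be recognized efficiently?

Theorem~\ref{thm:dichotomy} answers the first question for problems built from linear data and copies of an arbitrary closed set $\Omega$. If $\Omega$ has what we call persistent directions, then $\gph\Psi$ is always closed. This covers all jointly convex analytic data. For every other $\Omega$, it is \coNP-hard to recognize closedness of $\gph\Psi$ or solvability of \eqref{eq:BPP}. The second case contains every non-polyhedral closed convex cone, so the fully linear class of \cite{HM} is maximal within conic optimization.

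The answer to the second question is negative unless $\PP=\NP$. We show this for linear lower-level problems over a polytope whose costs depend affinely on $x$, as in pricing and toll setting. Call a solution concept a \emph{repair} if it has a closed graph, contains $\Psi$, and equals $\Psi$ whenever $\gph\Psi$ is closed. By Theorem~\ref{thm:impossible}, checking feasibility of a single point is $\exists\R$-hard for \emph{every} repair. For $\overline\Psi$, and for the mapping $\widetilde\Psi$ whose graph is $\cl\gph\Psi$, we obtain the exact complexity in all dimensions. The results for this class are collected below, see Theorems~\ref{thm:classification} and~\ref{thm:existence}. In the last row, $F$ is linear and $X$ is a polytope.

\begin{center}\small
\begin{tabular}{lll}
\hline
question & $n\geq1$ and $q\geq2$ fixed & $n,q$ in the input\\
\hline
$y\in\Psi(x)$, $y\in\Psi_\textup{w}(x)$ & \PP & \PP\\
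$y\in\overline\Psi(x)$ & \PP\ if $(n,q)=(1,2)$, else \NP-complete & $\exists\R$-complete\\
$y\in\widetilde\Psi(x)$ & \PP\ if $n=1$ or $q=2$, else \NP-complete & $\exists\R$-complete\\
$\gph\Psi$ closed & \coNP-complete & $\forall\R$-complete\\
\eqref{eq:BPP} solvable for $\Psi$ & $\Delta_2^p$-complete & $\Delta_2^p$-hard\\
\hline
\end{tabular}
\end{center}

Let us relate these findings to earlier work. Non-closed efficient sets of convex problems are classical, see \cite{ABB,SNT}. The easy half of our dichotomy is close to known continuity results. For compact convex sets, persistence of directions is a reformulation of Balashov's P-property \cite{Balashov}, and its verification for analytic functions follows the treatment of weakly analytic functions in \cite{Bank}.

The hardness of \emph{solving} linear bilevel problems goes back to Jeroslow \cite{Jeroslow85}. Sugishita and Carvalho recently showed that one upper-level variable suffices \cite{SC1} and that computing a solution is hard for the functional version of $\Delta_2^p$ \cite{SC2}. With a scalar linear lower level and bounded data, however, feasibility is easy to check and a feasible problem is solvable. Attainment in polynomial optimization is \NP-hard by \cite{AZ}, and closures of general semialgebraic sets are studied in \cite{BC}. We are not aware of earlier complexity results on closedness or closures of efficiency mappings.

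Our reductions use several known devices. These are the two-dimensional shadow of the Klee--Minty cube \cite{GHOT}, a parabola which singles out binary points \cite{Matsui}, the encoding of a hard problem along a parametric path \cite{DS,SC1}, opposing objectives which freeze variables \cite{Fulop}, and Mn\"ev's universality theorem \cite{Mnev}.

Section~\ref{sec:prelim} fixes the solution concepts and collects tools from complexity theory. The dichotomy is proved in Section~\ref{sec:dichotomy}. Section~\ref{sec:linear} deals with parameter-dependent costs, and Section~\ref{sec:conclusions} comments on the scope of the results.

\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors are understood componentwise. We write $\e$ for the all-ones vector and $\e_l$ for the $l$-th unit vector. The symbols $\cl$, $\cone$, and $\gph$ denote closure, convex conic hull, and graph.

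\subsection{Solution concepts}

A point $y'\in\Gamma(x)$ dominates $y\in\Gamma(x)$ if $f(x,y)-f(x,y')\in\mathcal C\setminus\{0\}$. The set $\Psi(x)$ consists of the points of $\Gamma(x)$ which are not dominated. Replacing $\mathcal C\setminus\{0\}$ by the interior of $\mathcal C$ defines $\Psi_\textup{w}(x)$. Following \cite[Section~3.3]{HM}, we set
\[
	\gph\overline\Phi:=\cl\gph\Phi,\qquad
	\overline\Psi(x):=\{y\in\Gamma(x)\,|\,f(x,y)\in\overline\Phi(x)\},\qquad
	\gph\widetilde\Psi:=\cl\gph\Psi.
\]

\begin{definition}\label{def:repair}
A \emph{repair} on a class of problems \eqref{eq:P} assigns to each of them a mapping $\widehat\Psi$ such that $\gph\widehat\Psi$ is closed, $\gph\Psi\subset\gph\widehat\Psi$, and $\widehat\Psi=\Psi$ whenever $\gph\Psi$ is closed. It is \emph{of value function type} if, for each problem, there is a mapping $\widehat\Phi$ with closed graph such that $\widehat\Psi(x)=\{y\in\Gamma(x)\,|\,f(x,y)\in\widehat\Phi(x)\}$ for all $x$. Its \emph{feasibility problem} is to decide, given \eqref{eq:P} and a rational point $(\bar x,\bar y)\in\gph\Gamma$, whether $\bar y\in\widehat\Psi(\bar x)$.
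\end{definition}

Clearly, $\widetilde\Psi$ is the smallest repair. Suppose that $\Gamma$ is constant with a compact value, as in all of our hardness proofs. Then $\gph\Psi$ is closed if and only if $\gph\Phi$ is closed, and $\overline\Psi$ is the smallest repair of value function type.

\subsection{Foundations of complexity theory}

We work in the Turing model with polynomial-time many-one reductions. The class $\Delta_2^p$ consists of the problems solvable in polynomial time with an \NP{} oracle. The class $\exists\R\supset\NP$ consists of the problems reducible to the existential theory of the reals, and $\forall\R$ consists of their complements, see \cite{SS}. The class $\exists\R$ is closed under nondeterministic polynomial-time reductions, see \cite{EHM}.

We use two consequences of quantifier elimination \cite[Theorem~14.16]{BPR} and Cauchy's root bound. They concern first-order formulas over $\R$ with rational coefficients.
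\begin{enumerate}[label=(Q\arabic*)]
\item If the number of variables is bounded and the polynomials are densely encoded, then quantifiers can be eliminated, and sentences can be decided, in polynomial time.
\item There is a polynomial $r$ with the following property. If a formula of length $\ell$ has polynomials of degree at most two, at most two quantifier blocks, and one free variable, then its truth value is constant on $(0,2^{-2^{r(\ell)}}]$.
\end{enumerate}

The next lemma is a version of asymptotic linear programming \cite{Jeroslow73}.

\begin{lemma}\label{lem:asymptotic}
Let the data of a linear program be affine functions of $\tau\in\R$ with rational coefficients. As $\tau\downarrow0$, its optimal value has a limit in $[-\infty,\infty]$ which can be computed in polynomial time.
\end{lemma}
\begin{proof}
Pass to standard form with a slack variable in each row, so that the constraint matrix always has full row rank. Whether a set of columns is a feasible or an optimal basis depends only on the signs of minors of the data. These minors are polynomials in $\tau$ of polynomial encoding length. Cauchy's bound yields $\tau_0>0$ of polynomial length such that all signs are constant on $(0,\tau_0]$. Thus, infeasibility, unboundedness, or an optimal basis found at $\tau_0$ persists on this interval. In the last case, the optimal value is a quotient of two minors, which can be computed by interpolation.
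\end{proof}

For a quadratic form $\omega(v)=\sum_{i\leq j}\omega_{ij}v_iv_j$ with integer coefficients, let $\omega^*$ be its maximum on $\{0,1\}^N$. The following facts are standard.

\begin{lemma}\label{lem:qubo}
\leavevmode
\begin{enumerate}
\item Given $\omega$ and an integer $\kappa$ which is known to satisfy $\kappa\geq\max\{1,\omega^*\}$, it is \NP-hard to decide whether $\omega^*=\kappa$.
\item Given two forms $\omega_1$ and $\omega_2$, it is $\Delta_2^p$-hard to decide whether $\omega_1^*\geq\omega_2^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write a Boolean formula in $v_1,\ldots,v_r$ as a circuit of NAND gates with values $v_{r+1},\ldots,v_N$ and output $v_N$. Let $\rho(v)$ be the sum of $1-v_N$ and of the terms $v_iv_j+(3-2v_i-2v_j)(1-v_k)$, one for each gate $k$ with inputs $i,j$. On $\{0,1\}^N$, we have $\rho\geq0$, and the zeros correspond to the satisfying assignments. Linear terms may be replaced by squares. For (a), take $\kappa:=\rho(0)$ and $\omega:=\kappa-\rho$.

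By \cite{Krentel}, it is $\Delta_2^p$-hard to decide whether the lexicographically largest satisfying assignment has $v_r=1$. Declaring the zero assignment to be satisfying does not change the answer. The largest assignment then gives the unique maximizer of $\omega(v):=\sum_{i\leq r}2^{r-i}v_i+2^r(\rho(0)-\rho(v))$. For (b), take $\omega_1:=2\omega+v_r$ and $\omega_2:=2\omega+v_{N+1}$ with a new variable $v_{N+1}$.
\end{proof}

We linearize $\omega$ as in \cite{McCormick} by means of
\begin{align*}
	R&:=\{(v,w)\,|\,v\in[0,1]^N,\ \max\{0,v_i+v_j-1\}\leq w_{ij}\leq\min\{v_i,v_j\}\ \ \forall i<j\},\\
	c(v,w)&:=\textstyle\sum_i\omega_{ii}v_i+\sum_{i<j}\omega_{ij}w_{ij}.
\end{align*}
Two observations will be needed.
\begin{enumerate}[label=(R\arabic*)]
\item If $(v,w)\in R$ and $v$ has at most one fractional entry, then $w_{ij}=v_iv_j$ for all $i<j$. Hence, $c(v,w)\leq\omega^*$, and $c(v,w)=\omega(v)$ if $v$ is binary.
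\item For each $v\in[0,1]^N$, there is $w$ with $(v,w)\in R$ and $c(v,w)\leq\omega^*$, since $v$ is a convex combination of binary vectors.
\end{enumerate}

\section{A dichotomy for closedness}\label{sec:dichotomy}

Fix a nonempty, closed set $\Omega\subset\R^s$. In this section, the lower-level data is
\begin{equation}\label{eq:template}
	f(x,y):=Dy,\qquad
	\Gamma(x):=\{y\,|\,Ax+By\leq d,\ A_jx+B_jy+d_j\in\Omega\ \ \forall j=1,\ldots,r\},
\end{equation}
with arbitrary dimensions, matrices, and vectors. For polyhedral $\Omega$, this is the fully linear class from \cite[Section~3.1]{HM}.

\begin{definition}
A closed set $\Omega$ has \emph{persistent directions} if, for all $u,u+h\in\Omega$, all $\tau\in(0,1)$, and each sequence $(u^k)_{k\in\N}\subset\Omega$ with $u^k\to u$, we have $u^k+\tau h\in\Omega$ for all large $k$.
\end{definition}

Constant sequences show that such a set is convex. The property is preserved under finite intersections and affine pre-images.

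\begin{lemma}\label{lem:examples}
\leavevmode
\begin{enumerate}
\item If $\gamma\colon\R^s\to\R$ is strictly convex, or convex and real analytic, then $\{u\,|\,\gamma(u)\leq0\}$ has persistent directions. In particular, so do convex polyhedra.
\item A closed convex cone has persistent directions if and only if it is polyhedral.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $\gamma(u),\gamma(u+h)\leq0$. If $\gamma(u+\tau h)<0$, continuity gives the claim. Otherwise, $\gamma$ vanishes on the segment from $u$ to $u+h$. In the strictly convex case, $h=0$ follows. In the analytic case, $\gamma$ vanishes on $u+\R h$ and is, thus, constant on every line with direction $h$, see \cite[Corollary~8.6.1]{Rockafellar}. Hence, $\gamma(u^k+\tau h)=\gamma(u^k)\leq0$.

For (b), let the cone $\Omega$ have persistent directions. Intersecting with the orthogonal complement of its lineality space, we may assume that it is pointed. If it is not polyhedral, there are pairwise distinct unit vectors $u^k\to u$ which generate extreme rays. The choice $h:=-u$ gives $u^k-u/2\in\Omega$ for large $k$. As $u^k=u/2+(u^k-u/2)$ is extreme, $u^k=u$ holds for all large $k$, a contradiction.
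\end{proof}

Every other set provides a switch, by which arbitrarily small perturbations force a variable to take the value~$1$.

\begin{lemma}\label{lem:switch}
If $\Omega$ does not have persistent directions, there are $\hat u,\hat h\in\R^s$ such that
\[
	W:=\{(p,\sigma)\,|\,p=(p_0,p')\in[-1,1]^{1+s},\ \sigma\in[0,1],\ \sigma\geq p_0,\ \hat u+p'+\sigma\hat h\in\Omega\}
\]
contains $(0,0)$ and $(0,1)$, and $\{\sigma\,|\,(p^k,\sigma)\in W\}=\{1\}$ holds along some sequence $p^k\to0$.
\end{lemma}
\begin{proof}
If $\Omega$ is not convex, its closedness yields distinct points $\hat u,\hat u+\hat h\in\Omega$ such that the open segment between them misses $\Omega$. Take $p^k:=(1/k,0)$.

Let $\Omega$ be convex. There are $u,u+h\in\Omega$, $\tau\in(0,1)$, and $u^k\to u$ in $\Omega$ such that $u^k+\tau h\notin\Omega$ for all $k$. By convexity, $\tau_k:=\max\{t\,|\,u^k+th\in\Omega\}$ lies in $[0,\tau)$, and we may assume $\tau_k\to\bar\tau<1$. Set
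\[
	\hat u:=u+h,\qquad \hat h:=-(1-\bar\tau)h,\qquad p^k:=(0,\,u^k-u+(\tau_k-\bar\tau)h).
\]
Then $\hat u,\hat u+\hat h\in\Omega$ and $p^k\to0$. For $p=p^k$, the last condition in the definition of $W$ reads $u^k+(\tau_k+(1-\sigma)(1-\bar\tau))h\in\Omega$. Among $\sigma\in[0,1]$, it holds only for $\sigma=1$. It remains to discard finitely many $k$.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\Omega\subset\R^s$ be nonempty and closed.
\begin{enumerate}
\item If $\Omega$ has persistent directions, then $\gph\Psi$ is closed for all data \eqref{eq:template} and each ordering cone. Hence, \eqref{eq:BPP} with $\widehat\Psi:=\Psi$ has a solution whenever its feasible set is nonempty and bounded.
\item Otherwise, there is a finite set $E\subset\R$, depending only on $\Omega$, such that the following holds for data \eqref{eq:template} with entries in $\mathbb Q\cup E$ and $\mathcal C:=\R^q_+$, where the elements of $E$ are encoded as symbols. Deciding whether $\gph\Psi$ is closed is \coNP-hard. Deciding whether \eqref{eq:BPP} with $\widehat\Psi:=\Psi$ and a convex quadratic $F$ has a solution is \coNP-hard. The feasibility problem of each repair of value function type is \NP-hard. All this remains true if $\Gamma$ is constant with a nonempty, compact value.
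\end{enumerate}
\end{theorem}
\begin{proof}
In the situation of (a), $\gph\Gamma$ has persistent directions. Let $(x^k,y^k)\in\gph\Psi$ converge to $(\bar x,\bar y)$, so that $\bar y\in\Gamma(\bar x)$. Suppose that $y'$ dominates $\bar y$. For large $k$, the point $y^k+(y'-\bar y)/2$ belongs to $\Gamma(x^k)$ and dominates $y^k$, a contradiction. Thus, $\gph\Psi$ is closed, and existence follows by compactness.

For (b), take $(\omega,\kappa)$ from Lemma~\ref{lem:qubo}\,(a) and $W$ from Lemma~\ref{lem:switch}. Let $E$ consist of the entries of $\hat u$, $\pm\hat h$, and $\hat u+\hat h$. The lower-level variable is $y=(v,w,g,\pi)$, where $\pi$ collects vectors $\pi_j^+,\pi_j^-\in\R^{1+s}$, $j=1,\ldots,N$. We use the constraints
\[
	(v,w)\in R,\quad g\in[0,1],\quad g\geq c(v,w)-\kappa+1,\quad
	(\pi_j^+,v_j)\in W,\quad(\pi_j^-,1-v_j)\in W
\]
and the objective $f(x,y):=(\pi,-\pi,g)$. A feasible point is efficient if and only if it minimizes $g$ among the feasible points with the same $\pi$. Both $0$ and $\bar y:=(0,0,1,0)$ are feasible. In particular, efficient points with $\pi=0$ have $g=0$. At the upper level, we set $X:=\{0\}$ and $F(x,y):=\Vert\pi\Vert^2-g$.

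Let $\omega^*<\kappa$. By (R2), the value $g=0$ can be reached from each feasible point without changing $v$ and $\pi$. The efficient points are, thus, the feasible points with $g=0$. Hence, $\gph\Psi$ is closed, \eqref{eq:BPP} has a solution, and $\bar y\notin\widehat\Psi(0)$ for each repair.

Let $\omega(v^*)=\kappa$ for a binary vector $v^*$. Set $(\pi_j^+,\pi_j^-):=(p^k,0)$ if $v_j^*=1$ and $(\pi_j^+,\pi_j^-):=(0,p^k)$ otherwise. This forces $v=v^*$. By (R1), precisely one feasible point has this $\pi$, and it satisfies $g=1$. These points are efficient and converge to a dominated point with $\pi=0$ and $g=1$. Hence, $\gph\Psi$ is not closed, and the infimum $-1$ of \eqref{eq:BPP} is not attained. Furthermore, $f(0,\bar y)=(0,0,1)\in\overline\Phi(0)$, so $\bar y\in\widehat\Psi(0)$ for each repair of value function type.
\end{proof}

\begin{corollary}\label{cor:analytic}
Let $\mathcal C:=\R^q_+$, and let $\gph\Gamma$ be given by finitely many inequalities $\gamma_j(x,y)\leq0$. If all $f_i$ and $\gamma_j$ are convex and real analytic on $\R^n\times\R^m$, then $\gph\Psi$ is closed.
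\end{corollary}
\begin{proof}
The set $\Omega:=\{(x,y,z)\,|\,y\in\Gamma(x),\,f(x,y)\leq z\}$ has persistent directions by Lemma~\ref{lem:examples}. If $z$ is minimized over $\{(y,z)\,|\,(x,y,z)\in\Omega\}$, the efficient points are the pairs $(y,f(x,y))$ with $y\in\Psi(x)$. Apply Theorem~\ref{thm:dichotomy}\,(a).
\end{proof}

Thus, jointly convex quadratic data is harmless. By Lemma~\ref{lem:examples}\,(b), admitting the three-dimensional second-order cone already leads to the hard case.

\section{Linear lower-level problems with parameter-dependent costs}\label{sec:linear}

From now on, $\mathcal C:=\R^q_+$ and
\begin{equation}\label{eq:linear}
	f(x,y):=D(x)y,\qquad\Gamma(x):=Y:=\{y\,|\,By\leq d\},
\end{equation}
where $D\colon\R^n\to\R^{q\times m}$ is affine, $Y$ is a nonempty polytope, and all data is rational. For $q=1$, the graph of $\Psi$ is closed, so we assume $n\geq1$ and $q\geq2$.

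By \cite{Isermann}, $y\in\Psi(x)$ holds if and only if $y$ minimizes $\lambda^\top f(x,\cdot)$ over $Y$ for some $\lambda>0$. For $\Psi_\textup{w}$, the condition on the weights is $\lambda\geq0$, $\e^\top\lambda=1$. Given a set $I$ of row indices of $B$, define
\[
	Y_I:=\{y\in Y\,|\,B_Iy=d_I\},\qquad
	\Xi_I:=\{x\,|\,\exists\lambda\geq\e\,\exists\mu\geq0\colon\,D(x)^\top\lambda+B_I^\top\mu=0\}.
\]
Linear programming duality and compactness of $Y$ give
\begin{equation}\label{eq:pieces}
	\gph\Psi=\bigcup_I\Xi_I\times Y_I,\qquad
	\gph\widetilde\Psi=\bigcup_I(\cl\Xi_I)\times Y_I,\qquad
	\overline\Phi(x)=\bigcup_{I\colon x\in\cl\Xi_I}D(x)Y_I.
\end{equation}
Let $I(y)$ be the set of constraints active at $y\in Y$. Since $\Xi_I$ grows with $I$, we have
\begin{equation}\label{eq:active}
	y\in\Psi(x)\iff x\in\Xi_{I(y)},\qquad
	y\in\widetilde\Psi(x)\iff x\in\cl\Xi_{I(y)}.
\end{equation}
In particular, efficiency of a given point can be tested by one linear program, and the same is true for weak efficiency.

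\subsection{Every repair is intractable}

For $x,\lambda\in\R^n$ and a triple $T=(i,j,k)$ with $i<j<k$, set
\[
	\delta_T(x,\lambda):=(x_j-x_i)(\lambda_k-\lambda_i)-(x_k-x_i)(\lambda_j-\lambda_i).
\]
Its sign is the orientation of the points $(x_i,\lambda_i)$, $(x_j,\lambda_j)$, and $(x_k,\lambda_k)$ in the plane. A family of signs $\chi_T\in\{-1,1\}$ is called realizable if there are $x,\lambda$ with $\chi_T\delta_T(x,\lambda)>0$ for all $T$. Deciding realizability is $\exists\R$-complete by Mn\"ev's theorem, see \cite{Mnev,Shor,Matousek}. As $\delta_T$ is bilinear, the upper-level variables can serve as the first coordinates of the points, and the scalarization weights as the second ones.

\begin{theorem}\label{thm:impossible}
On the class \eqref{eq:linear}, with $n$ and $q$ being part of the input, the feasibility problem of every repair is $\exists\R$-hard, and deciding whether $\gph\Psi$ is closed is $\forall\R$-hard. This remains true if $Y$ is a standard simplex.
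\end{theorem}
\begin{proof}
Given $(\chi_T)$ with $n\geq3$, introduce one variable $y_T$ per triple, and set $Y:=\{y\geq0\,|\,\e^\top y\leq1\}$ as well as
\[
	f_l(x,y):=\sum\nolimits_T\chi_T\,\delta_T(x,\e_l)\,y_T\quad(l=1,\ldots,n),\qquad f_{n+1}(x,y):=-\e^\top y.
\]
For weights $(\lambda,\lambda_{n+1})$, the weighted sum equals $\sum_T(\chi_T\delta_T(x,\lambda)-\lambda_{n+1})y_T$. Moreover, $\delta_T(x,\e)=0$, so $\lambda$ can be made positive by adding a multiple of $\e$. Hence,
\begin{equation}\label{eq:realization}
	0\in\Psi(x)\iff\exists\lambda\in\R^n\,\forall T\colon\ \chi_T\delta_T(x,\lambda)>0.
\end{equation}
Next, we claim that
\begin{equation}\label{eq:facet}
	0\notin\Psi(x)\ \Longrightarrow\ \Psi(x)=\{y\in Y\,|\,\e^\top y=1\}.
\end{equation}
Note that $f_1+\dots+f_n=0$. Thus, points with $\e^\top y=1$ minimize the sum of all objectives and are efficient. If $h\in Y$ dominates $0$, then $f_l(x,h)=0$ for all $l\leq n$, and we may rescale $h$ to get $\e^\top h=1$. Each $y\in Y$ with $\e^\top y<1$ is then dominated by $y+(1-\e^\top y)h\in Y$. This proves \eqref{eq:facet}.

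If $(\chi_T)$ is not realizable, $\Psi$ is constant by \eqref{eq:realization} and \eqref{eq:facet}. Its graph is closed, and $0\notin\Psi(0)=\widehat\Psi(0)$ holds for every repair. If $(x,\lambda)$ is a realization, \eqref{eq:realization} gives $0\in\Psi(\tau x)$ for all $\tau>0$, while $0\notin\Psi(0)$. Hence, $\gph\Psi$ is not closed, and $0\in\widehat\Psi(0)$ holds for every repair.
\end{proof}

Consider three properties of an enlargement of $\Psi$: it has a closed graph, it leaves closed graphs unchanged, and it can be tested in polynomial time. On the class \eqref{eq:linear}, each of $\Psi$, $\Psi_\textup{w}$, and $\overline\Psi$ has two of them. Unless $\PP=\NP$, no solution concept has all three.

\begin{remark}
There is also an unconditional consequence. By \cite{GPS}, there are realizable families all of whose rational realizations need a number of bits exponential in $n$. For these, $0\in\overline\Psi(0)$. However, if $(x,y)\in\gph\Psi$ is rational and $\e^\top y<1$, then \eqref{eq:realization} and \eqref{eq:facet} show that $x$ extends to a realization by solving a linear program. Hence, the encoding length of $x$ is exponential in $n$.
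\end{remark}

\subsection{Hardness in fixed dimensions}

\begin{lemma}\label{lem:KM}
From a quadratic form $\omega$, one can construct in polynomial time an inequality description of a rational polytope $Q$ and linear forms $a,b,c$ with the following properties, where $\Theta(\xi):=\argmin_{y\in Q}\,(b(y)-2\xi a(y))$.
\begin{enumerate}
\item We have $b\geq a^2$ on $Q$, with equality precisely at certain points $y(v)$, $v\in\{0,1\}^N$. These satisfy $y(0)=0$ and $c(y(v))=\omega(v)$, and the numbers $a_v:=a(y(v))\in[0,1]$ are pairwise distinct.
\item We have $\Theta(a_v)=\{y(v)\}$, and $\Theta(\xi)=\{0\}$ for $\xi\leq0$.
\item For each $y\in Q$, there is $y'\in Q$ with $a(y')=a(y)$, $b(y')=b(y)$, and $c(y')\leq\omega^*$.
\item For each $\xi\in\R$, we have $c\leq\omega^*$ on $\Theta(\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\in\R^N$, set $t_{N+1}:=0$, $\alpha_j:=3t_j-t_{j+1}$, and $\beta_j:=3-3t_j-t_{j+1}$. The Klee--Minty cube $Z:=\{t\,|\,\alpha\geq0,\,\beta\geq0\}$ lies in $[0,1]^N$, so $\alpha_j+\beta_j\geq1$ on $Z$. Its vertices are, thus, the points $t(v)$, $v\in\{0,1\}^N$, defined by $\alpha_j=0$ if $v_j=0$ and $\beta_j=0$ if $v_j=1$. We have $t_j\leq1/3$ in the first case and $t_j\geq2/3$ in the second. Hence, the first coordinate of a vertex determines $v_1,t_2,v_2,\ldots$ successively.

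Let $Q$ consist of all $y=(t,v,w)\in Z\times R$ with $v\leq\alpha$ and $\e-v\leq\beta$. The equation $\alpha_j=0$ forces $v_j=0$, and $\beta_j=0$ forces $v_j=1$. By (R1), the only point of $Q$ above $t(v)$ is $y(v):=(t(v),v,(v_iv_j)_{i<j})$. Take $c$ from Section~\ref{sec:prelim}, $a:=t_1$, and $b:=t_1-2\sum_{j=1}^N9^{-j}t_{j+1}$. Summing the identities $\alpha_j\beta_j=9t_j(1-t_j)-t_{j+1}(1-t_{j+1})-2t_{j+1}$ with weights $9^{-j}$ gives
\[
	b-a^2=\sum\nolimits_{j=1}^N9^{-j}\alpha_j\beta_j.
\]
This proves (a). Assertion (b) follows from $a\geq0$ and $b-2\xi a=(b-a^2)+(a-\xi)^2-\xi^2$. For (c), write $t$ as a convex combination of the points $t(v)$, and let $y'$ be the same combination of the points $y(v)$. This also shows that $Q$ projects onto $Z$.

Consequently, $\Theta(\xi)$ lies above the face of $Z$ on which $b-2\xi a$ is minimal. At $t(v)$, this function equals $(a_v-\xi)^2-\xi^2$, so the face has at most two vertices. At least $N-1$ constraints of $Z$ are active on it, and they belong to distinct indices $j$. Thus, at most one entry of $v$ is fractional, and (R1) gives (d).
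\end{proof}

\begin{proposition}\label{prop:hard}
Consider the class \eqref{eq:linear} with fixed $n\geq1$ and $q\geq2$.
\begin{enumerate}
\item If $(n,q)\neq(1,2)$, feasibility is \NP-hard for each repair of value function type.
\item Deciding whether $\gph\Psi$ is closed is \coNP-hard.
\item If $n\geq2$ and $q\geq3$, feasibility for $\widetilde\Psi$ is \NP-hard.
\end{enumerate}
\end{proposition}
\begin{proof}
Since unused parameters and zero objectives can be added, we only treat the smallest dimensions. Take $(\omega,\kappa)$ from Lemma~\ref{lem:qubo}\,(a). For (a) and (b), we use
\[
	Y:=\{(y,g)\in Q\times[0,1]\,|\,g\geq c(y)-\kappa+1\},
\]
which contains $(0,0)$ and $(0,1)$. If $\omega^*<\kappa$, Lemma~\ref{lem:KM}\,(c) shows that $g=0$ can be reached from each point of $Y$ without changing $a$ and $b$. If $\omega(v^*)=\kappa$, then $a^*:=a_{v^*}>0$, and $(y(v^*),1)$ is the unique minimizer of $b-2a^*a$ over $Y$.

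For (a), consider the objectives
\[
	(x_1b-2x_2a,\ g)\quad\text{if }(n,q)=(2,2),\qquad(-xa,\ xb,\ g)\quad\text{if }(n,q)=(1,3).
\]
Let $\omega^*<\kappa$. In the first problem, the two objectives always have a common minimizer, so $\Psi(x)$ is the intersection of their sets of minimizers. In the second problem, $\Psi(x)$ is a closed subset of $\Psi(0)=Y\cap\{g=0\}$ which depends only on the sign of $x$. In both cases, $\gph\Psi$ is closed, and $(0,1)\notin\widehat\Psi(0)$ for each repair. Now let $\omega^*=\kappa$. For all $\tau>0$, the point $(y(v^*),1)$ is efficient at $x=\tau(1,a^*)$ and $x=\tau$, respectively. As $\tau\downarrow0$, its image tends to $f(0,(0,1))$. Hence, $(0,1)\in\overline\Psi(0)\subset\widehat\Psi(0)$.

For (b), let $(n,q)=(1,2)$ and $f:=(b-2xa,\,g)$. If $\omega^*<\kappa$, the graph is closed as above. Let $\omega^*=\kappa$, and let $U$ be the set of all $x$ for which $\Psi(x)$ contains a point with $g=1$. Since $g\leq1$ on $Y$, we have $x\in U$ if and only if no vertex of $Y$ with $g<1$ minimizes $b-2xa$. Thus, $U$ is open, $a^*\in U$, and $0\notin U$. It follows that $U$ is not closed. As $Y$ is compact, $\gph\Psi$ is not closed either.

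For (c), write $Q':=\{y\in Q\,|\,c(y)\geq\kappa\}=\{y\,|\,Gy\leq h\}$. We may assume $Q'\neq\emptyset$ since $\omega^*<\kappa$ otherwise. Identify $a$ and $b$ with their coefficient vectors, and set
\begin{align*}
	V&:=\cone\{(1,a(y),a(y),b(y))\,|\,y\in Q'\},\\
	L&:=\{(u,\nu)\,|\,u\in\R^4,\ \nu\geq0,\ G^\top\nu+(u_2+u_3)a+u_4b=0,\ h^\top\nu\leq u_1\}.
\end{align*}
By linear programming duality, the projection of the cone $L$ onto $u$ is the dual of the polyhedral cone $V$. Let $Y$ consist of all $(u,\nu,\sigma)\in L\times\R$ with entries in $[-1,1]$, and let
\[
	f:=\bigl(x_1(u_1+\sigma)+x_2u_3,\ \ x_1u_2+x_2u_4,\ \ -\sigma\bigr).
\]
Then $0\in\Psi(x)$ holds if and only if some $\lambda>0$ satisfies
\[
	\lambda_3=\lambda_1x_1,\qquad(\lambda_1x_1,\lambda_2x_1,\lambda_1x_2,\lambda_2x_2)\in V.
\]
In this case, division by $\lambda_1x_1>0$ yields $y\in Q'$ with $a(y)=\lambda_2/\lambda_1=x_2/x_1$ and $b(y)=a(y)^2$, so $\omega^*=\kappa$ by Lemma~\ref{lem:KM}\,(a). Conversely, if $\omega^*=\kappa$, the conditions hold for $x=\tau(1,a^*)$ and $\lambda=(1,a^*,\tau)$ with any $\tau>0$. By \eqref{eq:active}, $0\in\widetilde\Psi(0)$ is equivalent to $\omega^*=\kappa$.
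\end{proof}

\subsection{Matching upper bounds}

\begin{proposition}\label{prop:upper}
On the class \eqref{eq:linear}, feasibility for $\overline\Psi$, feasibility for $\widetilde\Psi$, and non-closedness of $\gph\Psi$ belong to $\exists\R$. They belong to \NP{} if $n$ or $q$ is fixed.
\end{proposition}
\begin{proof}
We first reduce each question nondeterministically to a sentence
\begin{equation}\label{eq:sentence}
	\exists\eta>0\ \forall\varepsilon>0\colon\ S(\eta,\varepsilon)\text{ is solvable},
\end{equation}
where $S(\eta,\varepsilon)$ is a system of degree at most two which gets weaker as $\eta$ decreases or $\varepsilon$ increases. It always contains the conditions
\begin{equation}\label{eq:near}
	\Vert x-x'\Vert_\infty\leq\varepsilon,\qquad\lambda\geq\e,\qquad\mu\geq0,\qquad D(x')^\top\lambda+B_I^\top\mu=0
\end{equation}
for a guessed index set $I$. For the feasibility problems, we check $D(\bar x)\bar y\in D(\bar x)Y_I$ or $\bar y\in Y_I$, respectively, and add the equation $x=\bar x$. This is correct by \eqref{eq:pieces}.

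Again by \eqref{eq:pieces}, $\gph\Psi$ is not closed if and only if there are $I$, $x\in\cl\Xi_I$, $y\in Y_I$, and $y'\in Y$ with $D(x)(y-y')\in\R^q_+\setminus\{0\}$. By Carath\'eodory's theorem in $\R^q$, we may take $y$ and $y'$ as convex combinations of $q+1$ vertices of $Y_I$ and $Y$, respectively. Guess these vertices, and write $y-y'=H\theta$, where $\theta$ ranges over a product of two simplices. To \eqref{eq:near}, we add this restriction on $\theta$ and
\[
	\eta\Vert x\Vert_\infty\leq1,\qquad D(x)H\theta\geq0,\qquad\e^\top D(x)H\theta\geq\eta.
\]
For fixed $\eta$, the added conditions define a compact set of pairs $(x,\theta)$. Thus, \eqref{eq:sentence} holds for some guess precisely if the graph is not closed.

By (Q2) and monotonicity, we may fix $\eta:=2^{-2^r}$ in \eqref{eq:sentence} with a polynomially bounded $r$. This number is defined by $r$ repeated squarings, which we add to $S$. A second application of (Q2) fixes $\varepsilon$ in the same way. The resulting sentence is existential and has polynomial length, which proves membership in $\exists\R$.

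If $n$ is fixed, set $\zeta:=(x,x')$. If $q$ is fixed, let $\zeta$ consist of $\lambda$ and, if present, $\theta$. In both cases, $\zeta$ has bounded dimension, and for given $(\eta,\varepsilon,\zeta)$, the system $S$ is a linear inequality system in the other unknowns. If solvable, it has a basic solution, obtained by solving a nonsingular square subsystem with equality and setting all remaining unknowns to zero. There are finitely many subsystems. Hence, \eqref{eq:sentence} holds if and only if one of them has the following property: for some $\eta>0$, there are arbitrarily small $\varepsilon>0$ and associated $\zeta$ for which it is nonsingular and its basic solution solves $S$. Guess this subsystem. By Cramer's rule, the property is a sentence in a bounded number of variables whose polynomials can be computed by interpolation. It can be decided in polynomial time by (Q1).
\end{proof}

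\begin{proposition}\label{prop:easy}
On the class \eqref{eq:linear}, feasibility for $\widetilde\Psi$ is in \PP{} if $n=1$ or $q=2$, even if the other dimension is part of the input. Feasibility for $\overline\Psi$ is in \PP{} if $(n,q)=(1,2)$.
\end{proposition}
\begin{proof}
Let $I:=I(\bar y)$. After solving one linear program, we may assume $\bar y\notin\Psi(\bar x)$, i.e., $\bar x\notin\Xi_I$. For $\widetilde\Psi$, we have to decide whether $\bar x\in\cl\Xi_I$, see \eqref{eq:active}. If $n=1$, we apply Lemma~\ref{lem:asymptotic} with a zero objective to the linear systems which describe $\bar x\pm\tau\in\Xi_I$. If $q=2$, then $\Xi_I$ is the union of the polyhedra
\[
	\Xi^\tau:=\{x\,|\,\exists\mu\geq0\colon\,D(x)^\top(\tau,1-\tau)+B_I^\top\mu=0\},\qquad\tau\in(0,1).
\]
If $x^k\in\Xi^{\tau_k}$ and $x^k\to\bar x$, then $(\tau_k)$ has no accumulation point in $(0,1)$, because finitely generated cones are closed. Thus, $\bar x\in\cl\Xi_I$ holds if and only if the $\infty$-distance from $\bar x$ to $\Xi^\tau$ tends to zero as $\tau\downarrow0$ or $\tau\uparrow1$. By Lemma~\ref{lem:asymptotic}, both limits exist and can be computed.

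Now let $(n,q)=(1,2)$. The boundary of $f(x,Y)+\R^2_+$ meets the line $z_1-z_2=\sigma$ in the single point
\[
	z(x,\sigma):=(\sigma,0)+\min\limits_{y\in Y}\max\{f_1(x,y)-\sigma,\,f_2(x,y)\}\,\e,
\]
which depends continuously on $(x,\sigma)$. The set $\Phi(x)$ is the boundary arc between the images of two vertices $y^1,y^2$ of $Y$ which are lexicographically minimal for the two orders of the objectives. All vertices have polynomial encoding length. Hence, we can compute $\tau_0>0$ such that the signs of $f_i(x,y)-f_i(x,y')$ are constant on $(\bar x,\bar x+\tau_0]$ for all vertices $y,y'$. The points $y^1,y^2$ found at $\bar x+\tau_0$ work on this entire interval. The limit of $\Phi(x)$ as $x\downarrow\bar x$ therefore consists of the points $z(\bar x,\sigma)$ with $\sigma$ between $(f_1-f_2)(\bar x,y^1)$ and $(f_1-f_2)(\bar x,y^2)$. One linear program decides whether $f(\bar x,\bar y)$ is such a point. The limit from the left is treated in the same way.
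\end{proof}

Theorem~\ref{thm:impossible} and Propositions~\ref{prop:hard}, \ref{prop:upper}, and~\ref{prop:easy} combine to the following classification.

\begin{theorem}\label{thm:classification}
Consider the class \eqref{eq:linear}. For fixed $n\geq1$ and $q\geq2$, the following holds.
\begin{enumerate}
\item Feasibility for $\overline\Psi$ is in \PP{} if $(n,q)=(1,2)$ and \NP-complete otherwise.
\item Feasibility for $\widetilde\Psi$ is in \PP{} if $n=1$ or $q=2$ and \NP-complete otherwise.
\item Closedness of $\gph\Psi$, or equivalently of $\gph\Phi$, is \coNP-complete.
\end{enumerate}
If $n$ and $q$ are part of the input, both feasibility problems are $\exists\R$-complete, and closedness is $\forall\R$-complete.
\end{theorem}

\begin{remark}\label{rem:order}
In \cite[Section~3.3]{HM}, $\overline\Psi$ is preferred to $\widetilde\Psi$ because it admits an equivalent value function reformulation. This advantage has a cost. Suppose that only $f_1$ depends on $x$, as when tolls affect only a monetary criterion. After normalizing $\lambda_1=1$, the set $\Xi_I$ is described by a linear system with $\lambda_2,\ldots,\lambda_q>0$. If it is nonempty, its closure is the polyhedron obtained by allowing these weights to vanish. Thus, $\gph\widetilde\Psi$ is a finite union of polyhedra, and two linear programs decide feasibility for any $n$ and $q$. In contrast, the hard instances with $(n,q)=(2,2)$ in Proposition~\ref{prop:hard}\,(a) are of precisely this type.
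\end{remark}

\subsection{Existence of solutions}

For compact $X$ and data \eqref{eq:linear}, problem \eqref{eq:BPP} always has a solution if $\widehat\Psi\in\{\Psi_\textup{w},\overline\Psi,\widetilde\Psi\}$. For $\widehat\Psi:=\Psi$, closedness is sufficient for existence but not necessary. Our last result shows that, unless $\NP=\coNP$, neither existence nor nonexistence can always be certified in polynomial time.

\begin{theorem}\label{thm:existence}
Fix $n\geq1$ and $q\geq2$. Given data \eqref{eq:linear}, a nonempty rational polytope $X$, and a rational linear function $F$, it is $\Delta_2^p$-complete to decide whether \eqref{eq:BPP} with $\widehat\Psi:=\Psi$ has a global minimizer.
\end{theorem}
\begin{proof}
For hardness, it suffices to treat $(n,q)=(1,2)$. Apply Lemma~\ref{lem:KM} to the two forms from Lemma~\ref{lem:qubo}\,(b), and index the resulting objects by $1$ and $2$. Set $Y:=Q_1\times Q_2$, $X:=[-1,2]$, and
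\[
	f_1:=b_1+2xa_1+b_2-2xa_2,\qquad f_2:=f_1+2a_2,\qquad F:=x/4-c_1-c_2.
\]
Scalarization with positive weights gives
\[
	\Psi(x)=\Theta_1(-x)\times\bigcup\nolimits_{\xi\in(x-1,x)}\Theta_2(\xi).
\]
We now use Lemma~\ref{lem:KM}\,(b) and~(d). For $x\leq0$, the second factor is $\{0\}$. This part of the feasible set is compact, and the minimum $m_1$ of $F$ on it lies in $[-\omega_1^*-1/4,\,-\omega_1^*]$. For $x>0$, the first factor is $\{0\}$, and the infimum $m_2$ of $F$ on this part lies in $[-\omega_2^*,\,-\omega_2^*+1/2]$. No point of the second part is optimal, since $x$ can be decreased slightly while $y$ stays efficient. Thus, a minimizer exists if and only if $m_1\leq m_2$. As $\omega_1^*$ and $\omega_2^*$ are integers, this is equivalent to $\omega_1^*\geq\omega_2^*$.

For membership, Carath\'eodory's theorem allows us to restrict the first union in \eqref{eq:pieces} to sets $I$ for which $B_I$ has independent rows. Then $\mu$ can be eliminated from the definition of $\Xi_I$. The range of $F(0,\cdot)$ on $Y_I$ can be found by linear programming. Hence, the bounded set $V_I:=F((\Xi_I\cap X)\times Y_I)\subset\R$ is defined by a formula in a bounded number of variables. By (Q1), the infimum of each nonempty $V_I$ is a root of a nonzero integer polynomial of polynomial encoding length. Root separation bounds, see \cite[Section~10.2]{BPR}, yield a polynomially bounded $r$ such that distinct infima differ by more than $2^{-r}$.

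For rational $u$, the question whether $\inf V_I\leq u$ for some $I$ is in \NP. Binary search with this oracle finds $u$ with $\alpha\leq u<\alpha+2^{-r}$, where $\alpha$ is the infimal value of \eqref{eq:BPP}. A minimizer exists if and only if some $V_I$ has a smallest element which does not exceed $u$. By (Q1), this is one more \NP{} query.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have characterized the closed sets which, combined with linear data, always produce a closed efficiency graph, and we have shown that closedness is hard to recognize for every other set. For linear lower-level problems with parameter-dependent costs, the difficulty of the intermediate approach is shared by every closed solution concept which is faithful in the sense of Definition~\ref{def:repair}. In particular, unless $\PP=\NP$, the feasible points of such a model cannot be characterized by a multiplier system that can be checked in polynomial time, although this is possible for efficient and weakly efficient points. Closing the graph in the decision space remains tractable if there is one parameter, if there are two objectives, or if only one objective depends on the parameter.

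These are worst-case statements. They do not exclude upper estimates for the coderivatives of $\overline\Phi$ and $\overline\Psi$ at points already known to be feasible, so that part of the question in \cite[Section~5]{HM} is not settled here. We also leave open the exact complexity of the existence problem when $n$ and $q$ are part of the input.

\end{document}
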